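# Extreme enlargements of maximal monotone operators: density and indecomposability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator on a reflexive Banach space, with a domain of nonempty interior. Burachik and Svaiter showed that the closed enlargements of $T$ form a convex set $\mathbb E_c(T)$ under the sum and scalar multiplication of enlargements. We ask how many extreme points this set has. We prove that $\mathbb E_c(T)$ is compact for the convergence of support functions over the interior of the domain, and that its extreme points are dense. In separable spaces they form a dense $G_\delta$ set, and they are also generic among the additive and among the maximal additive closed enlargements. For an everywhere defined, strongly monotone $T$ on a separable Hilbert space of dimension at least two, we prove more: a generic closed enlargement is a sum of closed enlargements of two maximal monotone operators only in trivial ways.

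**Keywords:** maximal monotone operators, enlargements, saddle functions, extreme points, Baire category.

**Mathematics Subject Classification (2020):** 47H05, 46A55, 52A41.

## 1 Introduction and motivation

An enlargement of a maximal monotone operator $T:X\rightrightarrows X^*$ assigns to each tolerance $\varepsilon\ge0$ and each point $x$ a set $E(\varepsilon,x)\supseteq T(x)$. The model is the $\varepsilon$-subdifferential [6]. A counterpart for general $T$ was defined in [8]. Svaiter [18] placed both in a family $\mathbb E_c(T)$ of closed enlargements, which is in bijection with Fitzpatrick's family of convex representations of $T$ [9, 11].

Enlargements can be scaled and added [18]:
$$
a\odot E(\varepsilon,x)=aE(\varepsilon/a,x),\qquad
E_1\oplus E_2(\varepsilon,x)=\bigcup_{\varepsilon_1+\varepsilon_2=\varepsilon}E_1(\varepsilon_1,x)+E_2(\varepsilon_2,x). \tag{1}
$$
Burachik and Svaiter [10] proved that these operations make $\mathbb E_c(T)$ a convex set when $X$ is reflexive and the domain $D(T)$ has nonempty interior. It is then natural to ask how many enlargements are *extreme*, that is, not proper averages of two others.

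The smallest and the biggest closed enlargement are extreme, while the $\varepsilon$-subdifferential need not be. For the identity on $\mathbb R$, the first two are $\{x\}$ and $[x-2\sqrt\varepsilon,x+2\sqrt\varepsilon]$. Their midpoint is $[x-\sqrt{2\varepsilon},x+\sqrt{2\varepsilon}]$, the $\varepsilon$-subdifferential of $x^2/2$. For general $T$, this midpoint corresponds to the autoconjugate representation of Penot and Zălinescu [14]; see also [3]. We have found no earlier study of the remaining extreme points.

Our main result, Theorem 5.4, says that *under the above hypotheses of [10], the extreme enlargements are dense in $\mathbb E_c(T)$*. Thus $\mathbb E_c(T)$ shares the best known property of Poulsen's simplex [15]. In finite dimensions, the topology is that of Hausdorff convergence of each set $E(\varepsilon,x)$ with $x$ interior to $D(T)$. In separable spaces, the approximation can preserve additivity and maximal additivity, two properties of the $\varepsilon$-subdifferential singled out in [18, 19].

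The closest result we know is due to Johansen [12] and Bronshtein [7]: extremal convex functions of two or more variables are dense among all convex functions. This fails in one variable, and its proof needs room to perturb a function freely. Enlargements correspond instead to saddle functions confined between two obstacles, whose contact set we do not control, and our theorem holds even on $\mathbb R$. Its proof rests on a maximum principle for functions that are locally affine in one variable or in the other, in the spirit of the bi-convexity of Aumann and Hart [1].

We also consider sums for different operators. Every enlargement of $aT$ has the form $a\odot E$ [10, proof of Proposition 4.11]. The corresponding statement for sums can fail for the biggest enlargement [2]; conditions for sum formulas are given in [5]. Theorem 6.2 shows that it fails generically, for all nontrivial splittings at once, when $T$ is strongly monotone and everywhere defined on a separable Hilbert space of dimension at least two. In this part we do use Johansen's idea.

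Section 2 collects definitions and known facts. Section 3 identifies $\mathbb E_c(T)$ with a compact set of saddle functions, and Section 4 provides tools for modifying them. Density is proved in Section 5, and sums are treated in Section 6.

## 2 Basic definitions and preliminary results

Unless otherwise stated, $X$ is a real reflexive Banach space, $T:X\rightrightarrows X^*$ is maximal monotone, and
$$\Omega:=\operatorname{int}D(T)\neq\emptyset .$$
By [16], $\Omega$ is convex, $D(T)\subseteq\overline\Omega$, and $T$ is locally bounded on $\Omega$.

**Definition 2.1** The family $\mathbb E_c(T)$ consists of the multifunctions $E:\mathbb R_+\times X\rightrightarrows X^*$ with norm-closed graph such that:

- (r1) $T(x)\subseteq E(\varepsilon,x)$ for all $\varepsilon$ and $x$;
- (r2) $E(\varepsilon,x)$ is nondecreasing in $\varepsilon$;
- (r3) if $v_i\in E(\varepsilon_i,x_i)$, $p,q\ge0$ and $p+q=1$, then $\varepsilon:=p\varepsilon_1+q\varepsilon_2+pq\langle v_1-v_2,x_1-x_2\rangle\ge0$ and $pv_1+qv_2\in E(\varepsilon,px_1+qx_2)$.

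Such an $E$ is *additive* if $\langle v_1-v_2,x_1-x_2\rangle\ge-(\varepsilon_1+\varepsilon_2)$ whenever $v_i\in E(\varepsilon_i,x_i)$. It is *maximal additive* if, moreover, no other additive member of $\mathbb E_c(T)$ contains it.

Let $\mathcal H(T)$ be the family of l.s.c. convex functions on $X\times X^*$ that majorize the duality product and equal it on the graph of $T$. Put
$$\Lambda_E(x,v):=\langle v,x\rangle+\inf\{\varepsilon\geq 0\mid v\in E(\varepsilon,x)\},\qquad \mathcal Jh(x,v):=h^*(v,x).$$

**Theorem 2.2** The following facts are known.

(a) [9, 18] The map $E\mapsto\Lambda_E$ is a bijection from $\mathbb E_c(T)$ onto $\mathcal H(T)$. Moreover, $E(\varepsilon,x)=\{v\mid\Lambda_E(x,v)\le\langle v,x\rangle+\varepsilon\}$ and $E(0,\cdot)=T$.

(b) [9, 11] The family $\mathcal H(T)$ has a smallest and a biggest element, and is invariant under $\mathcal J$. Each $h\in\mathcal H(T)$ satisfies $h(x,v)\ge\langle v,y\rangle+\langle w,x-y\rangle$ whenever $w\in T(y)$.

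(c) [4, Proposition 1] Each $h\in\mathcal H(T)$ is $+\infty$ outside $\overline\Omega\times X^*$.

(d) [10, Corollary 5.5] If $E_1,E_2\in\mathbb E_c(T)$ and $0<p<1$, then $(p\odot E_1)\oplus((1-p)\odot E_2)\in\mathbb E_c(T)$.

**Definition 2.3** An enlargement $E\in\mathbb E_c(T)$ is *extreme* if it equals a combination as in Theorem 2.2(d) only when $E_1=E_2=E$.

We give $\mathbb E_c(T)$ the weakest topology that makes all the maps
$$E\mapsto\sup_{v\in E(\varepsilon,x)}\langle v,d\rangle,\qquad \varepsilon>0,\ x\in\Omega,\ d\in X, \tag{2}$$
continuous.

## 3 The family of saddle functions $\mathcal K(T)$

A *saddle function* is a function $K:\Omega\times\Omega\to\mathbb R$ that is concave in its first variable and convex in its second. The formula $K^\dagger(x,y):=-K(y,x)$ defines an order reversing involution on saddle functions.

Sets of saddle functions carry the topology of pointwise convergence. A locally uniformly bounded set of saddle functions is locally equi-Lipschitz. Hence convergence in such a set is uniform on compact subsets of $\Omega\times\Omega$. The set is compact if it is closed, and metrizable if $X$ is separable.

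**Definition 3.1** The family $\mathcal K(T)$ consists of the saddle functions $K$ such that
$$\langle u,y-x\rangle\le K(x,y)\le\langle w,y-x\rangle\qquad\forall\, x,y\in\Omega,\ u\in T(x),\ w\in T(y). \tag{3}$$

This family is convex, compact and invariant under $\dagger$. Its members vanish on the diagonal. For $E\in\mathbb E_c(T)$ and $x,y\in\Omega$, set
$$K_E(x,y):=\sup\{\langle v,y-x\rangle-\varepsilon\mid \varepsilon\geq0,\ v\in E(\varepsilon,x)\}=\sup_v\{\langle v,y\rangle-\Lambda_E(x,v)\}.$$
The first expression and (1) give
$$K_{a\odot E}=aK_E,\qquad K_{E_1\oplus E_2}=K_{E_1}+K_{E_2}. \tag{4}$$

Partial conjugation of this kind goes back to Rockafellar [17, §§33–34], and its use for monotone operators to Krauss [13] and Fitzpatrick [11]. It is applied to all of $\mathcal H(T)$ in [4]. We need the following finite-valued version, and include its proof.

**Proposition 3.2** The map $E\mapsto K_E$ is an order isomorphism from $\mathbb E_c(T)$ onto $\mathcal K(T)$, and for $x\in\Omega$,
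$$E(\varepsilon,x)=\{v\mid\langle v,y-x\rangle\le K_E(x,y)+\varepsilon\ \ \forall y\in\Omega\}. \tag{5}$$
Moreover, $E$ is additive if and only if $K_E\le K_E^\dagger$, and maximal additive if and only if $K_E=K_E^\dagger$.

**Proof.** Let $h=\Lambda_E$. Then $K_E$ satisfies (3) by Theorem 2.2(b), and it is a saddle function because $h$ is convex.

Fix $x\in\Omega$. Given $y\notin\overline\Omega$, choose $u\in X^*$ with $\langle u,y\rangle>c:=\sup_\Omega u$. Since $h=\mathcal J\mathcal Jh$, Theorem 2.2(c) applied to $\mathcal Jh$ gives $h(x,v+tu)\le h(x,v)+tc$ for $t\ge0$. So the conjugate of $h(x,\cdot)$ is $+\infty$ outside $\overline\Omega$. Its values on $\partial\Omega$ are limits along segments from $\Omega$. Therefore
$$h(x,v)=\sup_{y\in\Omega}\{\langle v,y\rangle-K_E(x,y)\}\qquad(x\in\Omega), \tag{6}$$
which yields (5).

Fix $x_0\in\Omega$ and $v_0\in T(x_0)$, and write $(x_t,v_t)=(1-t)(x,v)+t(x_0,v_0)$. For $x\in\overline\Omega$ and $0<t\le 1$ we have $x_t\in\Omega$, and
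$$h(x,v)=\lim_{t\downarrow0}h(x_t,v_t). \tag{7}$$
By (6) and (7), $K_E\le K_{E'}$ implies $E\subseteq E'$. The converse is clear.

Now take $K\in\mathcal K(T)$. Define $g$ on $\Omega\times X^*$ by the right side of (6), with $K$ in place of $K_E$, and put $g=+\infty$ elsewhere. The l.s.c. hull $h$ of $g$ is convex, majorizes the duality product, and equals $g$ on $\Omega\times X^*$.

Let $v\in T(x)$, $y\in\Omega$ and $x'=x+\tau(y-x)$ with $0<\tau<1$. By (3) and monotonicity, $K(x',y)\ge\langle v,y-x'\rangle$. Concavity gives
$$K((1-t)x'+tx_0,y)\ge(1-t)\langle v,y-x'\rangle+t\langle v_0,y-x_0\rangle .$$
Letting $\tau\downarrow0$, we obtain $g(x_t,v_t)\le(1-t)\langle v,x\rangle+t\langle v_0,x_0\rangle$. Letting $t\downarrow0$, we get $h(x,v)\le\langle v,x\rangle$. Hence $h\in\mathcal H(T)$. Its saddle function is $K$, because each $K(x,\cdot)$ is convex and continuous on $\Omega$.

Additivity of $E$ means that $\Lambda_E(x,v)+\Lambda_E(y,w)\ge\langle v,y\rangle+\langle w,x\rangle$ everywhere. By (7), it is enough to test this for $x,y\in\Omega$, where it reads $K_E\le K_E^\dagger$.

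If $K\le K^\dagger$, then $\frac12(K+K^\dagger)$ majorizes $K$ and is fixed by $\dagger$. So maximal additivity forces $K=K^\dagger$. Conversely, if $K^\dagger=K\le K'\le K'^\dagger$, then $K'\le K'^\dagger\le K^\dagger=K$. ∎

**Proposition 3.3** The map $E\mapsto K_E$ is a homeomorphism. In particular, $\mathbb E_c(T)$ is compact.

**Proof.** By (5), $E(\varepsilon,x)$ is the $\varepsilon$-subdifferential of $K_E(x,\cdot)$ at $x$. By the classical formula for its support function [20, §2.4], the number in (2) is the infimum of the convex function
$$q_E(r):=rK_E(x,x+d/r)+\varepsilon r$$
over the interval $(r_0,\infty)$ of those $r>0$ with $x+d/r\in\Omega$.

By (3), $q_E(r)\ge\langle u,d\rangle+\varepsilon r$ for $u\in T(x)$, and the functions $q_E$ are uniformly bounded on compact subintervals. For $r_0<r<r_0+\delta\le r_0+1$, convexity gives
$$q_E(r)\ge q_E(r_0+\delta)-\delta\,[q_E(r_0+\delta+1)-q_E(r_0+\delta)]_+ ,$$
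and the last positive part is bounded independently of $E$ and $\delta$. So $\inf q_E$ is the limit, uniformly in $E$, of minima over compact subintervals. It therefore depends continuously on $K_E$.

The maps (2) determine $K_E$, so $\mathbb E_c(T)$ is Hausdorff. Thus $K_E\mapsto E$ is a continuous bijection from a compact space onto a Hausdorff space. ∎

By (4) and Theorem 2.2(d), $E$ is extreme exactly when $K_E$ is an extreme point of $\mathcal K(T)$.

## 4 Operations with saddle functions

It is convenient to work in a setting that is stable under restriction to subspaces. Let $\Omega$ be a nonempty open convex subset of $X$. Let $K_-$ be a locally bounded saddle function, vanishing on the diagonal, with $K_-\le K_+:=K_-^\dagger$. Define
$$\mathcal K:=\{K\text{ saddle}\mid K_-\le K\le K_+\},$$
$$\mathcal K_a:=\{K\in\mathcal K\mid K\le K^\dagger\},\qquad \mathcal K_s:=\{K\in\mathcal K\mid K=K^\dagger\}.$$
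These sets are compact and convex. By Theorem 2.2(b) and Proposition 3.2, $\mathcal K(T)$ has the form $\mathcal K$.

**Definition 4.1** Let $P\le Q$ in $\mathcal K$. Given points $a_i\in\Omega$ and finite convex functions $g_i\le Q(a_i,\cdot)$, set
$$[P\vee(a_i,g_i)_i](x,y):=\sup\Big\{\mu_0P(x',y)+\sum_i\mu_ig_i(y)\Big\},$$
where the supremum runs over the finite convex combinations $x=\mu_0x'+\sum\mu_ia_i$ with $x'\in\Omega$.

Dually, given points $b_j\in\Omega$ and finite concave functions $m_j\ge P(\cdot,b_j)$, set
$$[Q\wedge(b_j,m_j)_j](x,y):=\inf\Big\{\mu_0Q(x,y')+\sum_j\mu_jm_j(x)\Big\},$$
where the infimum runs over the finite convex combinations $y=\mu_0y'+\sum\mu_jb_j$ with $y'\in\Omega$.

For fixed $y$, the first function is the least concave majorant of $P(\cdot,y)$ that is at least $g_i(y)$ at each $a_i$. For fixed $x$, it is a supremum of convex functions. Hence it is a saddle function between $P$ and $Q$. If $x$ and all the $a_i$ lie in an affine subspace, then so does $x'$ whenever $\mu_0>0$. The dual statements hold for the second function.

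**Lemma 4.2** Let $P\le Q$ in $\mathcal K$, and let $Z$ be an affine subspace meeting $\Omega$. Every saddle function $k$ on $(\Omega\cap Z)^2$ with $P\le k\le Q$ extends to some $R\in\mathcal K$ with $P\le R\le Q$.

**Proof.** For $a\in\Omega\cap Z$, let $g_a(y)$ be the infimum of $\mu k(a,b)+(1-\mu)Q(a,y')$ over the convex combinations $y=\mu b+(1-\mu)y'$ with $b\in\Omega\cap Z$ and $y'\in\Omega$. Then $g_a$ is convex and $P(a,\cdot)\le g_a\le Q(a,\cdot)$. If $y\in Z$ and $\mu<1$, then $y'\in Z$. Hence $g_a=k(a,\cdot)$ on $\Omega\cap Z$. The same argument in the first variable shows that $R:=P\vee(a,g_a)_a$ extends $k$. ∎

When an oriented line $L$ meets $\Omega$, we identify $L\cap\Omega$ affinely with an open interval $I\subseteq\mathbb R$, and denote its points by $s,t$.

**Lemma 4.3** For each $P\in\mathcal K_a$ there is $\widehat P\in\mathcal K_s$ such that $P\le\widehat P\le P^\dagger$ and $\widehat P(s,t)=P(s,t)$ for all $s\le t$ in $I$.

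**Proof.** On $I\times I$, let $k=P$ where $s\le t$ and $k=P^\dagger$ where $s\ge t$. Then $k=k^\dagger$ and $P\le k\le P^\dagger$. The function $k(s,\cdot)$ is convex on each side of $s$, and any supporting line of $P(s,\cdot)$ at $s$ supports it there. So it is convex. Since $k=k^\dagger$, it follows that $k$ is a saddle function. Extend it to $R$ with $P\le R\le P^\dagger$, and take $\widehat P=\frac12(R+R^\dagger)$. ∎

## 5 Density of extreme enlargements

For $K\in\mathcal K$, consider the set of admissible perturbations
$$\Phi(K):=\{\phi\mid K+\phi\in\mathcal K,\ K-\phi\in\mathcal K\}.$$
The point $K$ is extreme if and only if $\Phi(K)=\{0\}$.

We shall modify $K$ twice. The first modification makes its perturbations bounded, and small near $\partial\Omega$. The second forces them to obey a maximum principle.

**Lemma 5.1** Let $K\in\mathcal K$, and let $F\subset\Omega$ be finite and nonempty. Choose $r>0$ so that $\Omega$ contains the open balls of radius $r$ centered in $F$. Put
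$$\rho(x):=\min\{1,\operatorname{dist}(x,X\setminus\Omega)/r\},\qquad C:=\max_{F\times F}(K_+-K),$$
with $\rho\equiv1$ if $\Omega=X$. Then there is $P\in\mathcal K$ such that:

(i) $P=K$ on $F\times F$;

(ii) $P\in\mathcal K_a$ if $K\in\mathcal K_a$;

(iii) if $Q\in\mathcal K$, $Q\ge P$ and $\phi\in\Phi(Q)$, then
$$|\phi(x,y)|\le Q(x,y)-P(x,y)+C\rho(x)\rho(y)\qquad\forall\,x,y\in\Omega .$$

**Proof.** Define
$$G:=K_+\wedge(b,K(\cdot,b))_{b\in F},\qquad P:=K_-\vee(a,G(a,\cdot))_{a\in F}.$$
We have $G\ge K$ with equality on $\Omega\times F$, and $P\le G$ with equality on $F\times\Omega$. This proves (i).

If $K\le K^\dagger$ and $a\in F$, then
$$P^\dagger(a,y)=\inf\Big\{\mu_0K_+(a,y')+\sum_{b\in F}\mu_bK^\dagger(a,b)\Big\}\ge G(a,y),$$
the infimum being over the convex combinations $y=\mu_0y'+\sum\mu_bb$. Also $P^\dagger\ge K_-$. The minimality of $P$ now gives $P\le P^\dagger$, which is (ii).

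In any such combination we have $\sum_{b\in F}\mu_b\le\rho(y)$, since $\Omega$ contains the open ball of radius $r\sum_{b\in F}\mu_b$ about $y$. Convexity of $K_+(a,\cdot)$ therefore gives
$$K_+(a,y)\le G(a,y)+C\rho(y)\qquad(a\in F).$$

Take $Q$ and $\phi$ as in (iii). Since $Q\pm\phi\le K_+$ and $Q(a,\cdot)\ge G(a,\cdot)$, we get $|\phi(a,y)|\le C\rho(y)$. Consequently,
$$(Q\pm\phi)(a,y)\ge G(a,y)-C\rho(y)\qquad(a\in F).$$
The functions $Q\pm\phi$ majorize $K_-$ and are concave in $x$. So for every convex combination $x=\mu_0x'+\sum\mu_aa$,
$$(Q\pm\phi)(x,y)\ge\mu_0K_-(x',y)+\sum_{a\in F}\mu_aG(a,y)-C\rho(x)\rho(y).$$
Taking the supremum gives $(Q\pm\phi)(x,y)\ge P(x,y)-C\rho(x)\rho(y)$, which is (iii). ∎

Fix a line $L$ and the interval $I$ as above. We call $R\in\mathcal K$ *flat* at $(s,t)\in I\times I$ if $R$ is affine on an open horizontal or vertical segment of $I\times I$ containing $(s,t)$.

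In that case, every $\phi\in\Phi(R)$ is affine on the same segment. Indeed, $R+\phi$ and $R-\phi$ are both convex or both concave there, and their sum is affine.

**Lemma 5.2** Let $Q\in\mathcal K$, let $\Delta\subset I\times I$ be compact, and let $0<\eta<1$. There is $R\in\mathcal K$ with
$$(1-\eta)Q+\eta K_-\le R\le Q$$
such that, at each point of $\Delta$, either $R-K_-\le\eta$ or $R$ is flat.

**Proof.** Put $\widetilde Q=(1-\eta)Q+\eta K_-$. Choose a dense sequence $(s_j,t_j)$ in $I\times I$ with *pairwise distinct* $t_j$. Let $m_j$ be a continuous affine majorant of $\widetilde Q(\cdot,t_j)$ on $\Omega$ that touches it at $s_j$.

The functions $R_N:=Q\wedge(t_j,m_j)_{j\le N}$ lie between $\widetilde Q$ and $Q$, and $R_N(s_j,t_j)=\widetilde Q(s_j,t_j)$ for $j\le N$. By equicontinuity, they converge to $\widetilde Q$ uniformly on $\Delta$. Fix $R=R_N$ with $R\le\widetilde Q+\eta^2$ on $\Delta$.

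Let $(s,t)\in\Delta$. If $R(s,t)=Q(s,t)$, then at this point $\eta(R-K_-)=R-\widetilde Q\le\eta^2$, and we are done. Assume then that $R(s,t)<Q(s,t)$.

On $I$, the function $R(s,\cdot)$ is the largest convex minorant of $Q(s,\cdot)$ that is at most $m_j(s)$ at $t_j$ for each $j\le N$. Suppose first that $t\notin\{t_1,\dots,t_N\}$. Replacing $R(s,\cdot)$ by its chord on a short interval around $t$ respects all these conditions. By maximality, $R(s,\cdot)$ is affine near $t$.

Suppose now that $t=t_j$, and let $R'$ be defined like $R$ but without the $j$-th pair. If we remove $t_j$ from a convex combination representing $t_j$ and normalize the remaining weights, we obtain another such combination. Hence
$$R(\cdot,t)=\min\{R'(\cdot,t),m_j\}.$$
If $m_j(s)<R'(s,t)$, then $R(\cdot,t)$ equals the affine function $m_j$ near $s$. Otherwise $R'(s,\cdot)$ already satisfies the $j$-th condition, so $R(s,\cdot)=R'(s,\cdot)$. Since $t$ differs from all the other $t_i$, the chord argument applies to $R'(s,\cdot)$. In both cases $R$ is flat at $(s,t)$. ∎

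We now combine the two lemmas.

**Proposition 5.3** Let $\mathcal C$ be one of $\mathcal K,\mathcal K_a,\mathcal K_s$. For $z\in\Omega\times\Omega$ and $\gamma>0$, the set
$$U(z,\gamma):=\{K\in\mathcal C\mid\phi(z)<\gamma\ \ \forall\phi\in\Phi(K)\}$$
is open and dense in $\mathcal C$.

**Proof.** The complement of $U(z,\gamma)$ is a projection of the compact set
$$\{(K,K')\in\mathcal C\times\mathcal K\mid 2K-K'\in\mathcal K,\ K'(z)-K(z)\ge\gamma\}.$$
So $U(z,\gamma)$ is open. If $z$ is on the diagonal, then $U(z,\gamma)=\mathcal C$. Otherwise, let $L$ be the line through the two components of $z$, parametrized so that $z=(0,1)$.

*Step 1: bounded perturbations.* Take $K\in\mathcal C$ and a finite set $F$, and let $P,C,\rho$ be given by Lemma 5.1. Put $Q=\widehat P$ if $\mathcal C=\mathcal K_s$, and $Q=P$ otherwise. Then $Q\in\mathcal C$ and $Q=K$ on $F\times F$. For $\mathcal C=\mathcal K_s$, this holds because $P=P^\dagger=K$ there.

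As $F$ is arbitrary, it suffices to show that $Q$ lies in the closure of $U(z,\gamma)$. By Lemma 5.1(iii),
$$|\phi(s,t)|\le C\rho(s)\rho(t)\qquad\text{for }\phi\in\Phi(Q)\text{ and }s\le t\text{ in }I. \tag{8}$$

*Step 2: a barrier.* Choose $M>1$ with $C/M\le\gamma/4$, put $\kappa=\gamma/(4M^2)$, and define
$$w(s,t):=\frac\gamma4+\frac CM(t-s)+\kappa(4st+M^2).$$
This function is affine in each variable, and $w(0,1)\le3\gamma/4$. Since $4st=(s+t)^2-(t-s)^2$,
$$w(s,t)\ge\frac\gamma4+\frac CM(t-s)+\kappa(s+t)^2\qquad\text{if }0\le t-s\le M. \tag{9}$$

For $a<0$ and $b>1$ in $I$, consider the compact polygon
$$\Delta:=\{(s,t)\mid a\le s\le t\le b,\ t-s\le M\}.$$
We choose $a$ and $b$ so that
$$\phi<w\ \text{ on }\partial\Delta\qquad\forall\phi\in\Phi(Q). \tag{10}$$
This is possible by (8) and (9):

- On $s=t$ we have $\phi=0<w$.
- On $t-s=M$ we have $\phi\le C<w$.
- For the side $t=b$, if $\sup I<\infty$, take $b$ so close to $\sup I$ that $C\rho(b)<\gamma/4$. If $\sup I=\infty$, take $2b>M$ with $\kappa(2b-M)^2\ge C$, and note that $s+t\ge2b-M$ on this side.
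- The side $s=a$ is handled symmetrically.

Convergence in $\mathcal K$ is uniform on $\partial\Delta$. So the compactness argument that opened the proof shows that (10) remains true when $Q$ is replaced by any member of some neighborhood $V$ of $Q$ in $\mathcal K$.

*Step 3: the maximum principle.* Apply Lemma 5.2 to $Q,\Delta,\eta$ to get $R_\eta$. Then $R_\eta\to Q$ as $\eta\downarrow0$. If $Q\in\mathcal K_a$, then $R_\eta\le Q\le Q^\dagger\le R_\eta^\dagger$, so $R_\eta\in\mathcal K_a$.

If $\mathcal C=\mathcal K_s$, replace $R_\eta$ by $\widehat{R_\eta}$. This does not change its values on $\Delta$. Convergence to $Q$ is preserved, because $R_\eta\le\widehat{R_\eta}\le R_\eta^\dagger$ and $Q=Q^\dagger$. In all cases we now have $R_\eta\in\mathcal C$.

Take $\eta<\gamma/4$ so small that $R_\eta\in V$, and let $\phi\in\Phi(R_\eta)$. Suppose that $\phi-w$ has a positive maximum on $\Delta$. Among the maximizers, choose one with $s+t$ largest. Since $R_\eta\in V$, this point is interior to $\Delta$. At this point,
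$$R_\eta-K_-\ge\phi>w\ge\gamma/4>\eta,$$
so $R_\eta$ is flat there. Hence $\phi-w$ is affine on a short horizontal or vertical segment centered at the maximizer, and must be constant on it. This contradicts the maximality of $s+t$.

Therefore $\phi(z)\le w(z)<\gamma$, and $R_\eta\in U(z,\gamma)$ for all small $\eta$. ∎

**Theorem 5.4** Let $X$ be reflexive, and let $T$ be maximal monotone with $\operatorname{int}D(T)\ne\emptyset$.

(a) The extreme enlargements are dense in $\mathbb E_c(T)$.

(b) Suppose also that $X$ is separable. Let $\mathcal E$ be $\mathbb E_c(T)$, the set of its additive members, or the set of its maximal additive members. Then the members of $\mathcal E$ that are extreme in the whole of $\mathbb E_c(T)$ form a dense $G_\delta$ subset of $\mathcal E$.

**Proof.** By Section 3, it suffices to prove the corresponding assertions for $\mathcal K$.

For (b), intersect the sets $U(z,1/n)$ over all $n\geq 1$ and all $z$ in a countable dense subset of $\Omega\times\Omega$. By Baire's theorem, the intersection is a dense $G_\delta$ in $\mathcal C$. Each $\Phi(K)$ is symmetric and consists of continuous functions. So the intersection is exactly $\{K\in\mathcal C\mid\Phi(K)=\{0\}\}$.

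For (a), take $K\in\mathcal K$, a finite nonempty set $F\subset\Omega$ and $\delta>0$. Let $Z$ be the span of $F$, and let $\mathcal K_Z$ be the set of saddle functions on $(\Omega\cap Z)^2$ between $K_-$ and $K_+$. By the separable case, $\mathcal K_Z$ has an extreme point $k$ with $|k-K|<\delta$ on $F\times F$.

The extensions of $k$ in $\mathcal K$ form a closed face of $\mathcal K$, which is nonempty by Lemma 4.2. By the Krein–Milman theorem, this face contains an extreme point of $\mathcal K$. ∎

**Corollary 5.5** Let $X$ be reflexive.

(a) If $T$ is maximal monotone and $\operatorname{int}D(T)\neq\emptyset$, then the convex set $\mathbb E_c(T)$ is either a singleton or infinite dimensional.

(b) Let $X$ be separable, and let $f$ be proper, l.s.c. and convex with $\operatorname{int}\operatorname{dom}f\ne\emptyset$. Then the $\varepsilon$-subdifferential of $f$ is the limit of a sequence of enlargements of $\partial f$ that are both maximal additive and extreme.

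**Proof.** A convex set of finite positive dimension has a nonempty relative interior, which contains no extreme point. This gives (a). The saddle function of the $\varepsilon$-subdifferential is $f(y)-f(x)$, which is fixed by $\dagger$. So (b) follows from Theorem 5.4(b). ∎

## 6 Decomposition into sums

In this section $X$ is a separable Hilbert space with $\dim X\ge2$. We assume that $T$ is maximal monotone, that $D(T)=X$, and that $T-c\,\mathrm{Id}$ is monotone for some $c>0$.

Call $A:X\to X$ *skew affine* if it is continuous, affine, and $\langle Ax-Ay,x-y\rangle=0$ for all $x,y$. Write $(E+A)(\varepsilon,x)=E(\varepsilon,x)+Ax$ and $0\odot E\equiv\{0\}$. By [10, Lemma 4.3], every $E\in\mathbb E_c(T)$ has the *trivial decompositions* $E=E_1\oplus E_2$, where
$$E_1=(\theta\odot E)+A,\qquad E_2=((1-\theta)\odot E)-A,\qquad \theta\in[0,1],\ A\text{ skew affine}. \tag{11}$$
We show that a generic $E$ has no others.

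Fix a countable dense $\mathbb Q$-linear subspace $X_0\subset X$. A *rational plane* is an affine plane through three noncollinear points of $X_0$. A *rational disc* in it is a closed disc with center in $X_0$ and positive rational radius. A *summand* of a convex function $g$ is a convex function $\psi$ such that $g-\psi$ is convex.

**Lemma 6.1** Every $K$ in some dense $G_\delta$ subset of $\mathcal K(T)$ has the following properties.

(i) $K(x,\frac{y+y'}2)<\frac12K(x,y)+\frac12K(x,y')$ for all $x,y,y'\in X_0$ with $y\ne y'$.

(ii) For any ten distinct points $x_1,\dots,x_5,y_1,\dots,y_5\in X_0$, the 25 numbers $K(x_i,y_j)$ are algebraically independent over $\mathbb Q$.

(iii) Let $x\in X_0$, let $\Pi\ni x$ be a rational plane, and let $B\subset\Pi\setminus\{x\}$ be a rational disc. Then every summand of $K(x,\cdot)|_\Pi$ equals $\theta K(x,\cdot)+\ell$ on $B$, for some $\theta\in[0,1]$ and some affine $\ell$.

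**Proof.** The operator $T-c\,\mathrm{Id}$ is maximal monotone. Take $K^0\in\mathcal K(T-c\,\mathrm{Id})$. Then
$$K^1:=K^0+\tfrac c2(\|y\|^2-\|x\|^2),\qquad K^2:=K^0+c\langle y,y-x\rangle=K^1+\tfrac c2\|x-y\|^2$$
belong to $\mathcal K(T)$. We express each property as countably many open dense conditions.

(i) Each inequality is an open condition. It holds for $(1-\eta)K+\eta K^1$ whenever $0<\eta\le1$.

(ii) Fix the ten points. For each pair $(x_i,y_j)$, take a smooth bump function with bounded second derivative that equals $1$ at this pair and vanishes at the other pairs and near the diagonal. Adding a small linear combination of these bumps to $K^1$ gives a saddle function. It satisfies (3), since the subgradient inequalities (3) can be checked near the diagonal. Hence the vectors $(K(x_i,y_j))_{i,j}$, for $K\in\mathcal K(T)$, fill a set with nonempty interior in $\mathbb R^{25}$.

So a given nonzero polynomial with rational coefficients does not vanish at the vector of some $K'\in\mathcal K(T)$. It then has only finitely many zeros on any segment $[K,K']$. Its nonvanishing is thus an open dense condition.

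(iii) Fix $x,\Pi,B$, and put
$$d(K,\psi):=\min_{\theta\in[0,1],\ \ell\text{ affine}}\ \max_B|\psi-\theta K(x,\cdot)-\ell| .$$
Let $V_n$ be the set of $K$ such that $d(K,\psi)<1/n$ for all summands $\psi$ of $K(x,\cdot)|_\Pi$.

To see that $V_n$ is open, let $K_j\to K$ have summands $\psi_j$ with $d(K_j,\psi_j)\ge1/n$. After subtracting affine functions, we may assume that $\psi_j\ge0=\psi_j(x)$. The convex function $K_j(x,\cdot)-\psi_j$ vanishes at $x$, so
$$0\le\psi_j(y)\le K_j(x,y)+K_j(x,2x-y).$$
A subsequence of $\psi_j$ therefore converges locally uniformly to a summand $\psi$ of $K(x,\cdot)|_\Pi$, and $d(K,\psi)\ge1/n$.

For density we follow Johansen's polyhedral argument [12]. Given $K$ and $0<\eta<1$, put
$$P=(1-\eta)K+\eta K^1,\qquad Q=(1-\eta)K+\eta K^2 .$$
Let $B'\subset\Pi\setminus\{x\}$ be a larger disc concentric with $B$. For $\delta>0$, choose finitely many continuous affine minorants $\ell_i$ of $Q(x,\cdot)$ whose maximum $g$ exceeds $Q(x,\cdot)-\delta$ on $B'$.

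Lower the $\ell_i$ by small generic constants. Then, at each point of $\Pi$, the functions $\ell_i$ attaining the maximum have affinely independent gradients on $\Pi$. Indeed, if functions with affinely dependent gradients agree at a point, their constant terms satisfy a nontrivial linear equation.

For small $\delta$ we have $g>P(x,\cdot)$ on $B'$. So $R:=P\vee(x,g)$ satisfies $P\le R\le Q$, and $R(x,\cdot)=\max\{P(x,\cdot),g\}=g$ on $B'$.

By the strong convexity of $Q(x,\cdot)$, each cell $\{y\in\Pi\mid g(y)=\ell_i(y)\}$ meets $B'$ in a set of diameter at most $\sqrt{8\delta/(\eta c)}$. For small $\delta$, the cells that meet $B$ are therefore polygons interior to $B'$. Exactly three cells meet at each of their vertices.

A summand $\psi$ of $R(x,\cdot)|_\Pi$ equals an affine function $\psi_i$ on the part of the $i$-th cell in $B'$. Across an edge, $\psi_i-\psi_j=\theta_{ij}(\ell_i-\ell_j)$ with $\theta_{ij}\in[0,1]$. Around a vertex,
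$$\theta_{ij}(\ell_i-\ell_j)+\theta_{jk}(\ell_j-\ell_k)+\theta_{ki}(\ell_k-\ell_i)=0,$$
and affine independence forces the three coefficients to be equal. Since $B$ is connected, all edges of the cells that meet $B$ carry the same coefficient $\theta$. So $\psi-\theta g$ is affine on $B$, and $R\in V_n$. Finally, $R\to K$ as $\eta\downarrow0$. ∎

**Theorem 6.2** Let $X$ be a separable Hilbert space with $\dim X\ge2$. Let $T$ be maximal monotone and strongly monotone, with $D(T)=X$. Then every $E$ in some dense $G_\delta$ subset of $\mathbb E_c(T)$ has the following property: if $T_1,T_2$ are maximal monotone, $E_i\in\mathbb E_c(T_i)$ and $E=E_1\oplus E_2$, then $E_1$ and $E_2$ have the form (11).

**Proof.** Take $E$ such that $K:=K_E$ and $K^\dagger$ both lie in the set given by Lemma 6.1. Since $\dagger$ is a homeomorphism, such $E$ form a dense $G_\delta$.

Let $E=E_1\oplus E_2$. Setting $\varepsilon=0$ gives $T=T_1+T_2$, so $D(T_i)=X$. By (4), $K=H+K_{E_2}$, where $H:=K_{E_1}$.

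Fix $x\in X_0$ and a rational plane $\Pi\ni x$. By (iii), $H(x,\cdot)=\theta K(x,\cdot)+\ell$ locally on the connected set $\Pi\setminus\{x\}$. By (i), the pair $(\theta,\ell)$ is locally unique, and hence constant on $\Pi$.

Given two rational planes through $x$, there is a third that shares with each of them a line through $x$ and another point of $X_0$. By (i) again, $\theta=\theta(x)$ does not depend on the plane. Thus $H(x,\cdot)-\theta(x)K(x,\cdot)$ is affine on every segment with endpoints in $X_0$. By continuity, it is affine on $X$.

The function $\theta(\cdot)$ is continuous on $X_0$, since it is the quotient of fixed second differences of $H(x,\cdot)$ and $K(x,\cdot)$. Arguing with $K^\dagger$, we likewise obtain a continuous function $\theta'$ on $X_0$ such that $H(\cdot,y)-\theta'(y)K(\cdot,y)$ is affine.

Suppose that $\theta(x)\ne\theta'(y)$ for some distinct $x,y\in X_0$. Parametrize their line so that $x=0$ and $y=1$. For rational $s,t$ there are numbers $\beta(s)$ and $\beta'(t)$ with
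$$H(s,t)=\theta(s)K(s,t)+\beta(s)(t-s)=\theta'(t)K(s,t)+\beta'(t)(t-s).$$
Choose five distinct rationals $s_i$ near $0$ and five distinct rationals $t_j$ near $1$, so that $\theta(s_i)\ne\theta'(t_j)$ for all $i,j$. Then
$$K(s_i,t_j)=(t_j-s_i)\,\frac{\beta'(t_j)-\beta(s_i)}{\theta(s_i)-\theta'(t_j)} .$$
These 25 numbers lie in a field generated over $\mathbb Q$ by 20 numbers, contradicting (ii).

Hence $\theta$ and $\theta'$ equal a single constant $\theta\in[0,1]$. The continuous function $H-\theta K$ is then affine in each variable and vanishes on the diagonal. So it equals $\langle Ax,y-x\rangle$ for a continuous affine map $A$. Taking $y=0$ shows that $\langle Ax,x\rangle$ is affine in $x$, so $A$ is skew affine. Formula (5), applied to $E$, $E_1$ and $E_2$, now gives (11). ∎

**Corollary 6.3** Let $X$ and $T$ be as in Theorem 6.2, and let $T=T_1+T_2$ with $T_1,T_2$ maximal monotone. The following are equivalent.

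(a) Every $E\in\mathbb E_c(T)$ equals $E_1\oplus E_2$ for some $E_i\in\mathbb E_c(T_i)$.

(b) The enlargements $E\in\mathbb E_c(T)$ that admit such a decomposition form a nonmeager set.

(c) $T_1=\theta T+A$ and $T_2=(1-\theta)T-A$ for some $\theta\in[0,1]$ and some skew affine $A$.

**Proof.** Since $\mathbb E_c(T)$ is a nonempty compact Hausdorff space, (a) implies (b). If (b) holds, some decomposable $E$ lies in the set of Theorem 6.2, and (11) with $\varepsilon=0$ gives (c). If (c) holds, then (11) provides the decomposition required in (a). ∎

## References

[1] R. J. Aumann and S. Hart, Bi-convexity and bi-martingales, *Israel J. Math.* 54 (1986), 159–180.

[2] H. H. Bauschke, D. A. McLaren and H. S. Sendov, Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick, *J. Convex Anal.* 13 (2006), 499–523.

[3] H. H. Bauschke, X. Wang and L. Yao, Autoconjugate representers for linear monotone operators, arXiv:0802.1375.

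[4] M. Bianchi, N. Hadjisavvas and R. Pini, Representative functions of maximal monotone operators and bifunctions, arXiv:1507.08989.

[5] R. I. Boţ and E. R. Csetnek, An application of the bivariate inf-convolution formula to enlargements of monotone operators, *Set-Valued Anal.* 16 (2008), 983–997.

[6] A. Brøndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16 (1965), 605–611.

[7] E. M. Bronshtein, Extremal convex functions, *Siberian Math. J.* 19 (1978), 6–12.

[8] R. S. Burachik, A. N. Iusem and B. F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, *Set-Valued Anal.* 5 (1997), 159–180.

[9] R. S. Burachik and B. F. Svaiter, Maximal monotone operators, convex functions and a special family of enlargements, *Set-Valued Anal.* 10 (2002), 297–316.

[10] R. S. Burachik and B. F. Svaiter, Operating enlargements of monotone operators: new connections with convex functions, *Pacific J. Optim.* 2 (2006), 425–445.

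[11] S. Fitzpatrick, Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20 (1988), 59–65.

[12] S. Johansen, The extremal convex functions, *Math. Scand.* 34 (1974), 61–68.

[13] E. Krauss, A representation of maximal monotone operators by saddle functions, *Rev. Roumaine Math. Pures Appl.* 30 (1985), 823–837.

[14] J.-P. Penot and C. Zălinescu, Some problems about the representation of monotone operators by convex functions, *ANZIAM J.* 47 (2005), 1–20.

[15] E. T. Poulsen, A simplex with dense extreme points, *Ann. Inst. Fourier* 11 (1961), 83–87.

[16] R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, *Michigan Math. J.* 16 (1969), 397–407.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] B. F. Svaiter, A family of enlargements of maximal monotone operators, *Set-Valued Anal.* 8 (2000), 311–328.

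[19] B. F. Svaiter, Fixed points in the family of convex representations of a maximal monotone operator, *Proc. Amer. Math. Soc.* 131 (2003), 3851–3859.

[20] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
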